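\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\vb}{\operatorname{vb}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Mc}{\mathsf M}
\newcommand{\Ac}{\mathsf A}
\newcommand{\Bc}{\mathsf B}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Smooth Bounds for Differentially Private Averaging\\ in Arbitrary Norms}
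\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peter, Tsfadia and Ullman showed that privately averaging $n\le\sqrt d$ points of diameter one, at an unknown location in $d$-dimensional Euclidean space, requires error $\tilde\Omega(\sqrt d/n)$. Gaussian noise attains this bound. We study the same problem in an arbitrary norm, and find that the optimal error can decay polynomially faster than $1/n$. The following results hold for $(1,\delta)$-differential privacy with $\log(1/\delta)\lesssim n\lesssim 1/\delta$ and $n\le\sqrt d$, up to factors polylogarithmic in $d/\delta$.
\begin{enumerate}
\item We determine the optimal error for every symmetric norm, and attain it in polynomial time. In $\ell_p$ it is $(d/n^2)^{\max\{1/p,1/2\}}$.
\item In every norm, the optimal error lies between $\max\{\sqrt d/n,\,b/n^2\}$ and $\min\{b/n,\,d/n^2\}$, where $b$ is the vector balancing constant of the norm. The two bounds do not always meet, but neither can be improved as a function of $d$, $n$ and $b$. They meet at $d/n^2$ for the Wasserstein-$1$ norm over any finite metric space.
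\item If the norm has Markov type $p$ with a bounded constant, the error is at most $(d/n^2)^{1/p}$. The algorithm behind this bound, and behind the general bound $d/n^2$, is not efficient.
\end{enumerate}
Our lower bounds come from a fingerprinting code whose columns are the steps of a random walk on a lattice. Our general algorithm is a private search whose queries come from nonlinear spectral gaps.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} requires that replacing one input point barely changes the distribution of an algorithm's output. A basic DP primitive takes points that are close to one another and releases a point close to all of them. It is a step in private clustering \cite{NSV16}. It is also the only private step of sample-and-aggregate \cite{NRS07}, which privatizes an arbitrary estimator by running it on $n$ disjoint batches and combining the $n$ answers.

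\paragraph{Averaging at an Unknown Location.}
Suppose that $x_1,\dots,x_n\in\R^d$ have Euclidean diameter at most one, and that nothing else is known about them. FriendlyCore \cite{TCKMS22} filters the points and adds Gaussian noise to their average, with error $\tilde O(\sqrt d/n)$. Peter, Tsfadia and Ullman \cite{PTU24} proved a matching lower bound for $n\le\sqrt d$ (see also \cite{NME22}). They call such a bound \emph{smooth}, because it keeps growing after the error exceeds the diameter of the data.

\paragraph{Other Norms.}
In sample-and-aggregate, the task dictates the norm. Distributions are compared in total variation or Wasserstein distance, and matrices are often compared in operator norm. Adding noise to the average gives error $\tilde O(d/n)$ in every norm, and in $\ell_1$ neither Gaussian noise nor the $K$-norm mechanism \cite{HT10} does better. At the other end, it is folklore that coordinate-wise medians achieve constant error in $\ell_1$ from $\tilde O(\sqrt d)$ points. As far as we know, the trade-off between these two ends was not known for any $\ell_p$ with $p<2$.

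In this work we ask how the geometry of a norm determines this trade-off. We show that the Euclidean rate $\sqrt d/n$ is the best that any norm allows, and that the worst rate is $d/n^2$. For symmetric norms we find the entire curve.

\subsection{Our Results}

Let $X=(\R^d,\norm\cdot)$ be a normed space. As in \cite{PTU24}, the algorithm is given a bound on the diameter of the data, which we scale to one.

\begin{definition}[$\lambda$-Estimator]
A mechanism $\Mc\colon X^n\to X$ is a \emph{$\lambda$-estimator} if for every $S=(x_1,\dots,x_n)$ of diameter at most $1$, with average $\bar x$,
\[
\Pr\big[\norm{\Mc(S)-\bar x}\le\lambda\big]\ge 2/3 .
\]
We denote by $\Lambda(X,n,\delta)$ the infimum of all $\lambda\ge1$ for which a $(1,\delta)$-DP $\lambda$-estimator exists. Privacy is required on all inputs, whatever their diameter.
\end{definition}

We call $(n,\delta)$ \emph{admissible} if $30\ln(1/\delta)\le n\le c_*/\delta$, where $c_*\le 1/10$ is the absolute constant of Theorem~\ref{thm:lattice}. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\ln(d/\delta)$. The hidden factors do not depend on the norm unless we say so.

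\subsubsection{Main Hardness Result}

All our lower bounds follow from one tool, which reduces them to counting lattice points.

\begin{theorem}[Lattice lower bound]\label{thm:lattice}
There are absolute constants $c_*,C>0$ such that the following holds. Let $v_1,\dots,v_m\in X$ be linearly independent, let $k\ge 1$ be an integer, and let $\rho$ be the expected norm of a sum of $kn^2$ independent vectors, each uniform in $\{\pm v_1,\dots,\pm v_m\}$. If $X$ has a $(1,c_*/n)$-DP $\lambda$-estimator on $n$ points, with $\lambda\ge1$, then
\[
\#\Big\{z\in\Z^m:\ \big\lVert\textstyle\sum_j z_jv_j\big\rVert\le C\lambda\rho\sqrt{\ln 2n}\Big\}\ \ge\ (10\sqrt k)^m .
\]
\end{theorem}

The theorem is strongest when $m\gg kn^2$. A walk of $kn^2$ steps then uses few of the $m$ directions, and yet the error of the estimator must cover a box in all of them.

\subsubsection{Main Algorithm}

\begin{definition}[Markov Type \cite{Ball92}]
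Let $p\in[1,2]$ and $K\ge1$. The space $X$ has \emph{Markov type $p$ with constant $K$} if every stationary reversible Markov chain $Z_0,Z_1,\dots$ on a finite subset of $X$ satisfies
\[
\E\norm{Z_t-Z_0}^p\le K^p\,t\,\E\norm{Z_1-Z_0}^p\qquad\text{for all }t.
\]
\end{definition}

By the triangle inequality, every norm has Markov type $1$ with constant $1$.

\begin{theorem}[General upper bound]\label{thm:markov}
If $X$ has Markov type $p$ with constant $K$, and $(n,\delta)$ is admissible, then
\[
\Lambda(X,n,\delta)\le\tilde O\big(K^2(1+d/n^2)^{1/p}\big).
\]
\end{theorem}

The algorithm works with a net of exponential size, so this theorem concerns sample complexity only.

\subsubsection{Application: Arbitrary Norms}

The \emph{vector balancing constant} $\vb(X)$ is the least $b$ such that every finite sequence of vectors of norm at most $1$ has a signed sum of norm at most $b$. It lies between $\Omega(\sqrt d)$ and $O(d)$.

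\begin{theorem}[Every norm]\label{thm:every}
For every $d$-dimensional normed space $X$ and all admissible $(n,\delta)$,
\[
\tilde\Omega\Big(1+\max\Big\{\frac{\sqrt d}{n},\frac{\vb(X)}{n^2}\Big\}\Big)
\ \le\ \Lambda(X,n,\delta)\ \le\
\tilde O\Big(1+\min\Big\{\frac{\vb(X)}{n},\frac{d}{n^2}\Big\}\Big).
\]
\end{theorem}

The theorem determines both ends of the curve in every norm. The error is $\tilde\Theta(\vb(X))$ for polylogarithmic $n$, and it becomes polylogarithmic at $n=\tilde\Theta(\sqrt d)$. It determines the whole curve in two cases.
\begin{itemize}
\item If $\vb(X)=\tilde O(\sqrt d)$, then $\Lambda=\tilde\Theta(1+\sqrt d/n)$.
\item If $\vb(X)=\tilde\Omega(d)$, then $\Lambda=\tilde\Theta(1+d/n^2)$. This holds whenever $X$ contains an isometric copy of $\ell_1^{\Omega(d)}$. One example is the Wasserstein-$1$ norm on the zero-sum signed measures over any metric space with $d+1$ points, which contains $\ell_1^{\lfloor (d+1)/2\rfloor}$ \cite{KMO20}.
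\end{itemize}
In general the two bounds can differ by a factor of $\tilde O(d^{1/4})$, and we do not determine the curve for every norm. The nuclear norm is a case that we leave open. No function of $d$, $n$ and $\vb(X)$ can close this gap (Remark~\ref{rem:tight}).

\subsubsection{Application: Symmetric Norms}

A norm is \emph{symmetric} if it is invariant under permuting the coordinates and changing their signs. Examples are the $\ell_p$, Orlicz and top-$k$ norms. Let $\phi(s)=\norm{e_1+\dots+e_s}$ and $N=\min\{n^2,d\}$, and define
\[
\Psi_X(n)=\max_{N\le s\le d}\ \frac{\phi(d)}{\phi(s)}\sqrt{\frac sN}.
\]

\begin{theorem}[Symmetric norms]\label{thm:sym}
For every symmetric norm and all admissible $(n,\delta)$,
\[
\Lambda(X,n,\delta)=\tilde\Theta(\Psi_X(n)).
\]
The upper bound is attained with polynomially many arithmetic operations and evaluations of the norm. In particular, for every $p\in[1,\infty]$,
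\[
\Lambda(\ell_p^d,n,\delta)=\tilde\Theta\big((1+d/n^2)^{\max\{1/p,\,1/2\}}\big).
\]
\end{theorem}

The case $p=2$ is the averaging theorem of \cite{PTU24}, for constant success probability. For a contrast, take $\ell_1$ and $n=d^{1/4}$. The Euclidean formula would suggest error $d^{1/4}$, Gaussian noise gives $d^{3/4}$, and the optimum is $d^{1/2}$.

\paragraph{Immediate Application: The $1$-Cluster Problem.}
Suppose that a private algorithm outputs a ball that contains an input point, and whose radius is at most $\lambda$ times that of the smallest ball containing the whole input. Its center is a $(\lambda+1)$-estimator. Hence our lower bounds apply to the $1$-cluster problem of \cite{NSV16}, in the corresponding norm.

\subsubsection{Application: Subspaces of Banach Spaces}

\begin{corollary}\label{cor:banach}
Let $Y$ be an infinite-dimensional Banach space that has Markov type $p\in[1,2]$ and has no Rademacher type larger than $p$. For admissible $(n,\delta)$, the supremum of $\Lambda(X,n,\delta)$ over the $d$-dimensional subspaces $X\subseteq Y$ is $\tilde\Theta((1+d/n^2)^{1/p})$, with constants that depend on $Y$.
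\end{corollary}

By \cite{NPSS06}, this covers $L_q$ and the Schatten class $S_q$ for $1\le q<\infty$, with $p=\min\{q,2\}$.

\subsection{Related Work}

Fingerprinting lower bounds originate in \cite{BUV14}. The closest results to ours are the Euclidean bounds of \cite{PTU24,NME22,TCKMS22}. Gaucher et al.\ \cite{GLSUZ26} show, for Euclidean error, that a private mean estimator with few samples cannot exploit an unknown low-dimensional covariance. Our hard instances also hide the directions in which the data varies.

The geometry of private mean estimation has been studied mostly when the location is known \cite{HT10,NTZ13,LT25}, or for unbiased mechanisms \cite{NT24}. Private convex optimization in general norms \cite{GLLST23} also assumes a known bounded domain. When the data lies in a known unit ball, error $1$ is trivial, so those problems do not capture the regime studied here.

Nikolov, Talwar and Zhang \cite{NTZ13} related private query release to hereditary discrepancy. We use the characterization of vector balancing due to Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{DNTT18}. Similar volumetric quantities appear in the study of random partitions of normed spaces \cite{Naor24}.

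Our general algorithm combines private multiplicative weights \cite{HR10} with Naor's average John theorem \cite{Naor17,Naor21}. The underlying spectral inequality was applied earlier to nearest neighbor search in general norms \cite{ANNRW18}.

\subsection{Paper Organization}

Section~\ref{sec:tech} gives an overview, and Section~\ref{sec:prelim} collects known facts. Section~\ref{sec:fp} proves a fingerprinting lemma, from which Section~\ref{sec:lattice} derives Theorem~\ref{thm:lattice}. Section~\ref{sec:upper} proves Theorem~\ref{thm:markov}. The applications are proved in Section~\ref{sec:apps}.

\section{Our Technique}\label{sec:tech}

\subsection{Lower Bounds via Lattice Padding}

Take a binary fingerprinting codebook $(b_i^a)$ with $n$ rows and $h=Cn^2$ columns. Attach a random lattice vector $\xi_a$ to column $a$, and give user $i$ the point
\[
u+\sum_{a=1}^h b_i^a\,\xi_a ,
\]
where $u$ is a very large random offset shared by all users. These points have about the same diameter as a walk with steps $\xi_1,\dots,\xi_h$.

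The code is too long for a private algorithm to react to most columns. For a typical column $a$, the output has nearly the same distribution whether that column is all zeros or all ones. In the first case the input does not depend on $\xi_a$. In the second case it is the same input, translated by $\xi_a$. The offset forces the output to move with the input. So the error distribution is nearly invariant under translation by a \emph{fresh} random step, which the algorithm has never seen. An uncertainty principle then shows that it is spread over many lattice points.

\subsection{Upper Bounds via Nonlinear Queries}

The average of the data has sensitivity $1/n$, which is the source of the usual rate. To beat it we average nonlinear functions of the points.

For symmetric norms, we run a binary search in each coordinate, using comparisons that are smoothed at a scale $w$. The privacy cost of moving one point by $\Delta$ is then proportional to $n^{-2}\sum_j\min\{1,\Delta_j^2/w^2\}$. In $\ell_1$ this is at most $1/(n^2w)$, so we can take $w\approx n^{-2}$.

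A general norm has no useful coordinates. Suppose that the data is known to lie in a ball of radius $\rho$. We maintain a distribution over candidate locations. Naor's theorem gives a bounded map into Euclidean space that separates typical candidates, and that moves by only $\rho^{-p/2}$ between data points. A noisy one-dimensional projection of this map reveals $\tilde\Omega(1)$ bits about the location, at privacy cost $\rho^{-p}/n^2$. Halving the ball takes $\tilde O(d)$ bits. We can therefore continue until $\rho^p\approx d/n^2$.

\subsection{Comparison with \cite{PTU24}}

We take two ideas from \cite{PTU24}. One is to use a fingerprinting lemma that refers only to constant columns. The other is to hide the code among directions in which all users agree. In \cite{PTU24}, padding shrinks the diameter of the instance, and the lower bound is extracted from the code's own coordinates. Here the padding is itself a source of error: the algorithm must also be noisy in directions where all users agree. This accounts for the difference between $\sqrt d/n$ and $d/n^2$.

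\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for a Euclidean norm, $g$ for a standard Gaussian vector, and $L=\ln(d/\delta)$. The letters $c,C$ denote positive absolute constants that may change between appearances. For distributions on a countable set we let $H(q,q')=\norm{\sqrt q-\sqrt{q'}}_2$. Then $H^2$ is at most twice the total variation distance. For a vector-valued $f$ we let $\Var_\mu f=\E_\mu|f-\E_\mu f|^2$.

\subsection{Normed Spaces}

For linearly independent $v=(v_1,\dots,v_m)$, let $B_v=\{t\in\R^m:\norm{\sum_jt_jv_j}\le1\}$. Define
\[
\beta(X)=\sup_{m,\ v:\ \norm{v_j}\le1}\vol_m(B_v)^{-1/m},
\qquad
\Gamma(X)=\inf\big\{\E\norm{Tg}:\ |T^{-1}x|\le\norm x\text{ for all }x\big\},
\]
where $T$ ranges over invertible $d\times d$ matrices.

\begin{fact}[\cite{DNTT18}]\label{fact:vb}
The quantities $\vb(X)$, $\beta(X)$ and $\Gamma(X)$ are within a factor $C(1+\ln d)^{C}$ of one another.
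\end{fact}

\begin{fact}[Classical inequalities]\label{fact:geo}
Let $X$ be a $d$-dimensional normed space.
\begin{enumerate}
\item (John.) Some Euclidean norm satisfies $\norm x\le|x|\le\sqrt d\,\norm x$ for all $x$.
\item (The $\ell$-position and Urysohn's inequality, see \cite{Pisier89}.) Some basis $v$ satisfies
\[
\E\big\lVert\textstyle\sum_jg_jv_j\big\rVert\cdot\vol_d(B_v)^{1/d}\le C\ln 2d .
\]
\item (Kahane.) For independent random signs $\epsilon_a$, fixed $x_a\in X$ and $q\ge1$,
\[
\big(\E\norm{\textstyle\sum_a\epsilon_ax_a}^q\big)^{1/q}\le C\sqrt q\;\E\norm{\textstyle\sum_a\epsilon_ax_a}.
\]
\item (Rogers and Shephard \cite{RS58}.) For a convex body $B\subseteq\R^m$ and the orthogonal projection $P_E$ onto a subspace $E$, we have $\vol(P_EB)\vol(B\cap E^\perp)\le2^m\vol(B)$. Each volume is taken in the appropriate dimension.
\end{enumerate}
\end{fact}

We also use that the radial retraction onto a ball is $2$-Lipschitz in any norm.

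\subsection{Differential Privacy}

Random variables $Y,Y'$ are \emph{$(\varepsilon,\delta)$-indistinguishable} if $\Pr[Y\in\mathcal T]\le e^\varepsilon\Pr[Y'\in\mathcal T]+\delta$ for all events $\mathcal T$, and vice versa. A mechanism is \emph{$(\varepsilon,\delta)$-DP} if its outputs are $(\varepsilon,\delta)$-indistinguishable on any two datasets that differ in one position.

\begin{fact}[Gaussian composition]\label{fact:gauss}
Fix datasets $S,S'$ and $\delta\le1/10$. Suppose that in round $t$ an algorithm chooses a vector-valued function $F_t$ based on its earlier releases. It then releases either $F_t(S)+N(0,\sigma_t^2I)$, or the pair $\big(g_t,\langle g_t,F_t(S)\rangle+N(0,\sigma_t^2)\big)$ for a fresh Gaussian vector $g_t$. Suppose that $|F_t(S)-F_t(S')|\le\Delta_t\sigma_t$ always holds, for fixed numbers $\Delta_t$. There is an absolute constant $c_0>0$ such that if $\sum_t\Delta_t^2\le c_0/L^2$, then the transcripts on $S$ and $S'$ are $(1/2,\delta)$-indistinguishable.
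\end{fact}
\begin{proof}
Let $u=2+2\ln(1/\delta)$ and $\gamma_t=u(u+1)\Delta_t^2$. For small $c_0$ we have $\sum_t\gamma_t\le1/2$. Given the past, the $u$th moment of the likelihood ratio of round $t$ is at most $e^{\gamma_t/2}$ for the first kind of release, and at most $(1-\gamma_t)^{-1/2}$ for the second. Both are at most $e^{\gamma_t}$. By Markov's inequality, the likelihood ratio of the transcript exceeds $e^{1/2}$ with probability at most $e^{1-u/2}=\delta$.
\end{proof}

We refer to $c_0/L^2$ as the \emph{budget}, and to $\Delta_t^2$ as the \emph{cost} of round $t$.

\section{Fingerprinting Lemma for Hellinger Distance}\label{sec:fp}

The next lemma assumes nothing about accuracy. It uses the arcsine distribution of Tardos \cite{Tardos08} and a score argument in the style of \cite{CWZ23}.

Fix a mechanism $\Ac$ on $(\{0,1\}^h)^n$ with a countable range. For $\theta\in[0,\pi]^h$, draw the entries $b_i^a$ independently with $\Pr[b_i^a=1]=p_a:=\sin^2(\theta_a/2)$. Let $q_\theta$ be the distribution of $\Ac(b)$. Let $q_\theta^{a,0}$ and $q_\theta^{a,1}$ be the same distribution with $\theta_a$ replaced by $0$ and by $\pi$. These make column $a$ all zeros and all ones, respectively.

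\begin{lemma}\label{lem:fp}
If $\Ac$ is $(1,\delta)$-DP and $h\ge n^2$, then for uniformly random $a\in[h]$ and $\theta\in[0,\pi]^h$,
\[
\E\,H^2\big(q_\theta^{a,0},q_\theta^{a,1}\big)\le\frac{40n^2}{h}+10\delta n .
\]
\end{lemma}

\begin{proof}
Fix $\theta\in(0,\pi)^h$, and let $s_i^a=(b_i^a-p_a)/\sqrt{p_a(1-p_a)}$. The vectors $s_1,\dots,s_n\in\R^h$ are independent and centered, and each has identity covariance. Let $Y=\Ac(b)$ and $u(y)=\E[\sum_is_i\mid Y=y]$. Since $dp_a/d\theta_a=\sqrt{p_a(1-p_a)}$, we have $\nabla_\theta q_\theta(y)=q_\theta(y)u(y)$. Therefore
\[
I:=4\sum_a\norm{\partial_a\sqrt{q_\theta}}_2^2=\E|u(Y)|^2=\sum_i\E\langle u(Y),s_i\rangle .
\]
This is finite because $u$ is bounded.

Let $P(y|b)=\Pr[\Ac(b)=y]$, and let $P_i(y|b)$ be its expectation when row $i$ is resampled. Define $w_i(b,y)=\big(1-eP_i(y|b)/P(y|b)\big)_+\in[0,1]$ whenever $P(y|b)>0$. Then $(1-w_i)P\le eP_i$, and privacy gives
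\[
\E[w_i(b,Y)\mid b]=\sum_y\big(P(y|b)-eP_i(y|b)\big)_+\le\delta\qquad\text{for every }b .
\]
Under $P_i$, the output has law $q_\theta$ and is independent of $s_i$. Hence
\[
\E\big[(1-w_i)\langle u(Y),s_i\rangle\big]\le e\,\E|u(Y)|\le e\sqrt I .
\]
We bound the remaining terms together. We have $\E|s_i|^2=h$, and $\E|\langle s_i,s_j\rangle|\le\sqrt h$ for $i\ne j$. So
\[
\E\Big|\sum_iw_is_i\Big|^2\le\sum_{i,j}\E\big[w_i\,|\langle s_i,s_j\rangle|\big]\le\delta\big(nh+n^2\sqrt h\big)\le2\delta nh .
\]
By Cauchy--Schwarz, $I\le\sqrt I\,(en+\sqrt{2\delta nh})$. Thus $I\le15n^2+4\delta nh$ for every $\theta\in(0,\pi)^h$.

Finally, the fundamental theorem of calculus and Cauchy--Schwarz, applied to each $y$, give
\[
H^2\big(q_\theta^{a,0},q_\theta^{a,1}\big)\le\pi\int_0^\pi\norm{\partial_a\sqrt{q_\theta}}_2^2\,d\theta_a .
\]
Averaging over $a$ and $\theta$ bounds the expectation in the lemma by $\frac{\pi^2}{4h}(15n^2+4\delta nh)$.
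\end{proof}

\section{Lattice Padding}\label{sec:lattice}

In this section we prove Theorem~\ref{thm:lattice}. A \emph{lazy step} in $\Z^m$ equals $0$ with probability $1/2$, and is otherwise uniform in $\{\pm e_1,\dots,\pm e_m\}$. Let $\xi$ be a sum of $k$ independent lazy steps. For a distribution $q$ on $\Z^m$, define
\[
\mathcal E(q)=\E_\xi\,H^2\big(q,\,q(\cdot-\xi)\big).
\]
Set $\tau=1/(1600\pi e)$. The following claim is an instance of the Donoho--Stark uncertainty principle \cite{DS89}.

\begin{claim}\label{clm:unc}
For every distribution $q$ on $\Z^m$ and every finite $A\subseteq\Z^m$,
\[
q(A)\le2|A|\,(40\sqrt k)^{-m}+\mathcal E(q)/\tau .
\]
\end{claim}

\begin{proof}
Give $[-\pi,\pi]^m$ its uniform probability measure. The characteristic function of $\xi$ is
\[
\chi(\omega)=\Big(1-\frac1m\sum_j\sin^2\frac{\omega_j}2\Big)^k\le\exp\Big(-\frac{k|\omega|^2}{\pi^2m}\Big).
\]
Let $\Omega=\{\omega:\chi(\omega)\ge1-\tau\}$. It lies in the ball $|\omega|^2\le2\pi^2\tau m/k$. A ball of radius $r\sqrt m$ has volume at most $(2\pi er^2)^{m/2}$. So the measure of $\Omega$ is at most $(\pi e\tau/k)^{m/2}=(40\sqrt k)^{-m}$.

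Write $f=\sqrt q=f_1+f_2$, where $\hat f_1$ is the restriction of $\hat f$ to $\Omega$. By Cauchy--Schwarz, $\norm{f_1}_\infty^2\le(40\sqrt k)^{-m}$. By Parseval, $\mathcal E(q)=2\int(1-\chi)|\hat f|^2\ge2\tau\norm{f_2}_2^2$. The claim follows from $q(A)\le2|A|\norm{f_1}_\infty^2+2\norm{f_2}_2^2$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lattice}}

Let $\Mc$ be the estimator. Write $Vz=\sum_jz_jv_j$ and $\norm z_V=\norm{Vz}$. Choose an integer $C_1$ and a constant $c_*\le1/10$ such that $40/C_1+10c_*\le\tau/40$, and let $h=C_1n^2$.

\paragraph{The instance.}
Let $\xi_1,\dots,\xi_h$ be independent copies of $\xi$. A codebook $b\in(\{0,1\}^h)^n$ defines the points $z_i=\sum_ab_i^a\xi_a\in\Z^m$.

We first bound their norms, for an arbitrary fixed $b$. The $\xi_a$ are symmetric, so we may multiply them by independent random signs. Condition on the $\xi_a$, and apply Kahane's inequality with exponent $1+\ln n$ to each $z_i$. Deleting terms from a random signed sum does not increase its expected norm. It follows that
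\[
\E\max_i\norm{z_i}_V\le C\sqrt{\ln2n}\;\E\Big\lVert\sum_a\xi_a\Big\rVert_V\le C\sqrt{\ln2n}\cdot C_1\rho .
\]
The last step splits the sum into $C_1$ groups of $kn^2$ lazy steps. Let $r$ be $20$ times the right-hand side. Then $\max_i\norm{z_i}_V\le r$ with probability at least $0.95$.

\paragraph{The padded mechanism.}
Fix an integer $U\ge80k/\tau$. On input $z_1,\dots,z_n\in\Z^m$, the mechanism $\Bc$ acts as follows.
\begin{enumerate}
\item Draw $u$ uniformly from $[U]^m$.
\item Run $\Mc$ on the points $V(z_i+u)/(2r)$, and call the result $y$.
\item Find $z'\in\Z^m$ that minimizes $\norm{Vz'-2ry}$, breaking ties by a fixed rule. Output $z'-u$.
\end{enumerate}

Suppose that $\max_i\norm{z_i}_V\le r$. Then the input of $\Mc$ has diameter at most $1$. With probability at least $2/3$ we have $\norm{2ry-V(z_1+u)}\le2r(\lambda+1)$, and hence $\norm{z'-u}_V\le4r(\lambda+1)+r$. In that case the output lies in
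\[
A=\{z\in\Z^m:\norm z_V\le9\lambda r\}.
\]
So for every fixed $b$, over the $\xi_a$ and the coins of $\Bc$,
\begin{equation}\label{eq:acc}
\Pr[\Bc(z_1,\dots,z_n)\in A]\ge0.95\cdot\tfrac23\ge0.6 .
\end{equation}

Next, let $\zeta\in\Z^m$ satisfy $\norm\zeta_1\le k$. The offsets $u$ and $u+\zeta$ are at total variation distance at most $k/U$. Hence
\begin{equation}\label{eq:equiv}
\mathrm{TV}\big(\Bc(z_1+\zeta,\dots,z_n+\zeta),\ \Bc(z_1,\dots,z_n)+\zeta\big)\le k/U .
\end{equation}

\paragraph{Applying the fingerprinting lemma.}
For fixed $\xi_1,\dots,\xi_h$, the point $z_i$ depends only on row $i$ of $b$. So $b\mapsto\Bc(z_1,\dots,z_n)$ is $(1,c_*/n)$-DP. Apply Lemma~\ref{lem:fp} to this map, and average over the $\xi_a$. We obtain a column $a$ with
\[
\E\,H^2\big(q^{a,0}_\theta,q_\theta^{a,1}\big)\le\tau/40 .
\]
Let $q=q_\theta^{a,0}$. This random distribution does not depend on $\xi_a$. Changing column $a$ from zeros to ones adds $\xi_a$ to every $z_i$. By \eqref{eq:equiv}, we get $H^2\big(q_\theta^{a,1},q(\cdot-\xi_a)\big)\le2k/U\le\tau/40$. The triangle inequality for $H$ now gives
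\[
\E\,\mathcal E(q)=\E\,H^2\big(q,q(\cdot-\xi_a)\big)\le\tau/10 .
\]
By \eqref{eq:acc}, $\E\,q(A)\ge0.6$. Taking expectations in Claim~\ref{clm:unc} yields
\[
|A|\ge\tfrac14(40\sqrt k)^m\ge(10\sqrt k)^m .
\]
Since $9\lambda r\le C\lambda\rho\sqrt{\ln 2n}$, the theorem follows. \qed

\section{Framework for Upper Bounds}\label{sec:upper}

Throughout this section $(n,\delta)$ is admissible. Let $\ell=\lceil4\ln(1/\delta)\rceil+2$, so that $4\ell<n$.

\subsection{Privacy on Close Pairs Suffices}

\begin{definition}[Close Pair]
Datasets $S,S'\in X^n$ form a \emph{close pair} if each has diameter at most $1$ and they differ in at most $4\ell$ positions.
\end{definition}

The two datasets of a close pair share a point, so their union has diameter at most $2$. The next lemma is a simple variant of FriendlyCore \cite{TCKMS22}, based on propose-test-release \cite{DL09}.

\begin{lemma}\label{lem:wrap}
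Suppose that the outputs of $\Ac\colon X^n\to X$ are $(1/2,\delta)$-indistinguishable on every close pair. Suppose also that $\norm{\Ac(S)-\bar x}\le\lambda$ with probability at least $0.9$ whenever $S$ has diameter at most $1$. Then there is a $(1,\delta)$-DP $\lambda$-estimator. It makes one call to $\Ac$ and polynomially many other operations.
\end{lemma}

\begin{proof}
Join $i$ and $j$ by an edge if $\norm{x_i-x_j}>1$, and let $\nu(S)$ be the size of a maximum matching. Changing one point changes $\nu$ by at most $1$. The estimator outputs $0$ unless $\nu(S)<\ell$ and $\nu(S)+\mathrm{Lap}(2)\le\ell/2$. If both tests pass, it replaces each matched point by a copy of an unmatched point, and runs $\Ac$. The unmatched points have diameter at most $1$.

Let $S,S'$ be neighbors. If one of them has $\nu\ge\ell$, then both have $\nu\ge\ell-1$. Both outputs are then $0$, except with probability at most $\frac12e^{-(\ell/2-1)/2}\le\delta$. Otherwise the two modified datasets form a close pair. The noisy test is $(1/2,0)$-DP, so the outputs are $(1,\delta)$-indistinguishable by composition.

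If $S$ has diameter at most $1$, then $\nu(S)=0$. So $\Ac$ is run on $S$ itself with probability at least $1-\delta\ge0.9$.
\end{proof}

\subsection{Choosing a Query}

From here on, $X$ has Markov type $p$ with constant $K$. Let $\kappa=c/(K^p\ln2d)$ for a sufficiently small $c$. The main part of the following lemma is a version of Naor's average John theorem \cite{Naor17,Naor21}. We include the proof, which follows his use of Markov type and duality.

\begin{lemma}\label{lem:query}
Let $W\subseteq X$ be a finite set of diameter at most $1$. Let $\mu$ be a distribution with support $W$ and mean $y_\mu$. There is a map $F$ from $W$ to a finite-dimensional Euclidean space such that
\begin{enumerate}
\item $|F(x)|^2\le2$ and $|F(x)-F(y)|^2\le2\norm{x-y}^p$ for all $x,y\in W$, and
\item $\E_{y\sim\mu}|F(y)-F(x)|^2\ge\kappa$ for every $x\in W$ with $\norm{x-y_\mu}\ge1/20$.
\end{enumerate}
\end{lemma}

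\begin{proof}
The bound on $|F(x)|$ follows from the bound on differences, after translating $F$ so that it vanishes at some point. Let $s=\E_\mu\norm{y-y_\mu}$. If $s<1/100$, take $F(y)=\norm{y-y_\mu}$. The first item holds because $p\le2$ and distances are at most $1$. The second holds by Jensen's inequality, with lower bound $(1/20-1/100)^2\ge\kappa$.

Now let $s\ge1/100$. Let $v$ be the maximum of $\Var_\mu F$ over all maps with $|F(x)-F(y)|^2\le\norm{x-y}^p$. It suffices to show that $v\ge\kappa$. This maximization is a strictly feasible semidefinite program in the Gram matrix of $F$. By duality, there are weights $w_{xy}=w_{yx}\ge0$ with
\[
\sum_{x\ne y}w_{xy}\norm{x-y}^p\le v,
\qquad
\Var_\mu f\le\sum_{x\ne y}w_{xy}(f(x)-f(y))^2\quad\text{for all }f\colon W\to\R .
\]
Consider the chain that moves from $x$ to $y\ne x$ with probability $\gamma w_{xy}/\mu(x)$. Choose $\gamma\in(0,1]$ so small that it always stays in place with probability at least $1/2$. The chain is reversible with respect to $\mu$, and we start it from $\mu$. By the second inequality, its eigenvalues on mean-zero functions lie in $[0,1-\gamma/2]$. By the first, $\E\norm{Z_1-Z_0}^p\le\gamma v$.

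Let $t=\lceil(2/\gamma)\ln(200\sqrt d)\rceil$. Apply the eigenvalue bound to each coordinate of $Z_t$, in an orthonormal basis for John's Euclidean norm. This gives
\[
\E\big\lVert\E[Z_t\mid Z_0]-y_\mu\big\rVert\le(1-\gamma/2)^t\sqrt d\le1/200 .
\]
Therefore
\[
\frac1{200}\le s-\frac1{200}\le\E\big\lVert Z_0-\E[Z_t\mid Z_0]\big\rVert\le\E\norm{Z_t-Z_0}\le K(t\gamma v)^{1/p}.
\]
Since $t\gamma\le C\ln2d$, we conclude that $v\ge\kappa$.
\end{proof}

\subsection{Halving the Radius}

Let $\rho_0=CLd$ for a sufficiently large $C$. Let $C_2\ge1$ be the absolute constant in \eqref{eq:mgf} below, and let $\eta=\kappa/(200C_2)$.

\begin{algo}[$\mathsf{Halve}$]\label{alg:halve}
\emph{Input:} a dataset $S$, and a public ball of radius $\rho\le\rho_0$ with $\rho^p\ge7200/\kappa$.

\emph{Operation:}
\begin{enumerate}
\item Multiply all distances by $\alpha=1/(2\rho)$, so that the ball has diameter $1$. Let $W$ be a maximal $\alpha$-separated subset of the ball, so $|W|\le(1+2\rho)^d$.
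\item Retract each $x_i$ radially onto the ball, and let $\tilde x_i$ be a point of $W$ nearest to the result.
\item Let $\mu_1$ be uniform on $W$, and let $T=\lceil200\ln(100\rho_0|W|)/(\eta\kappa)\rceil$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $F_t$ be the map of Lemma~\ref{lem:query} for $\mu_t$, and let $\bar F_t=\frac1n\sum_iF_t(\tilde x_i)$.
\item Release a fresh Gaussian vector $g_t$ and the number $r_t=\langle g_t,\bar F_t\rangle+N(0,1)$.
\item Let $\loss_t(y)=|F_t(y)|^2-2r_t\langle g_t,F_t(y)\rangle$, and set $\mu_{t+1}(y)\propto\mu_t(y)e^{-\eta\loss_t(y)}$.
\end{enumerate}
\item Output $\frac1T\sum_ty_{\mu_t}$, in the original scale.
\end{enumerate}
\end{algo}

Any two points from a close pair are at distance at most $2\alpha$ after scaling. After retracting and rounding, they are at distance at most $6\alpha$. So their images $\tilde x,\tilde x'$ satisfy
\begin{equation}\label{eq:sens}
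|F_t(\tilde x)-F_t(\tilde x')|^2\le2(6\alpha)^p\le18\rho^{-p}.
\end{equation}
This holds whether or not the public ball contains the data.

\begin{claim}\label{clm:halve}
Suppose that $S$ has diameter at most $1$ and lies in the public ball. With probability at least $1-1/(100\rho_0)$, all points of $S$ are within distance $\rho/2$ of the output of $\mathsf{Halve}$.
\end{claim}

\begin{proof}
We work in the scaled units. Let $x=\tilde x_1$. Call round $t$ \emph{bad} if $\norm{x-y_{\mu_t}}\ge1/20$.

Condition on the rounds before $t$. For $y\in W$, let $Q_y=\loss_t(y)-\loss_t(x)$. Since $\E[r_tg_t]=\bar F_t$,
\[
\E Q_y=|F_t(y)-\bar F_t|^2-|F_t(x)-\bar F_t|^2\ge\tfrac12|F_t(y)-F_t(x)|^2-2|F_t(x)-\bar F_t|^2 .
\]
By \eqref{eq:sens} and convexity, the subtracted term is at most $36\rho^{-p}\le\kappa/200$. So Lemma~\ref{lem:query} gives
\begin{equation}\label{eq:drift}
D_t:=\sum_y\mu_t(y)\,\E Q_y\ \ge\ \frac\kappa2\cdot\mathbf 1[t\text{ is bad}]-\frac\kappa{200}.
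\end{equation}

Each $Q_y$ is a constant in $[-2,2]$, plus twice a product of two centered Gaussians of variance at most $3$. Hence, for an absolute constant $C_2$ and all $\eta\le1/200$,
\begin{equation}\label{eq:mgf}
\E e^{-\eta Q_y}\le1-\eta\,\E Q_y+\eta^2\,\E\big[Q_y^2e^{\eta|Q_y|}\big]\le1-\eta\,\E Q_y+C_2\eta^2 .
\end{equation}
The update rule gives $\mu_t(x)/\mu_{t+1}(x)=\sum_y\mu_t(y)e^{-\eta Q_y}$. It follows that
\[
\frac1{\mu_{t+1}(x)}\exp\Big(\eta\sum_{t'\le t}D_{t'}-C_2\eta^2t\Big)
\]
is a nonnegative supermartingale with initial value $|W|$. We apply Markov's inequality and use $\mu_{T+1}(x)\le1$. With the stated probability,
\[
\frac1T\sum_tD_t\le\frac{\ln(100\rho_0|W|)}{\eta T}+C_2\eta\le\frac\kappa{100}.
\]
By \eqref{eq:drift}, at most a $0.03$ fraction of the rounds are then bad. So the output is within $0.05+0.03$ of $x$, and within $0.08+2\alpha\le1/4$ of every $x_i$. In the original scale, this distance is $\rho/2$.
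\end{proof}

\subsection{Proving Theorem~\ref{thm:markov}}

We construct an algorithm $\Ac$ for Lemma~\ref{lem:wrap}. Let $\rho_*=CK^2L^7(1+d/n^2)^{1/p}$ for a sufficiently large $C$. Then $\rho_*^p\ge7200/\kappa$.

On a close pair, the average changes by at most $2\sqrt d$ in John's Euclidean norm. The algorithm first releases the average with spherical Gaussian noise of standard deviation $O(L\sqrt d)$ in that norm. This uses half of the budget of Fact~\ref{fact:gauss}. With probability at least $0.99$, the ball of radius $\rho_0$ around the result contains the data.

While the current radius $\rho$ is at least $\rho_*$, the algorithm runs $\mathsf{Halve}$, and moves to the ball of radius $\rho/2$ around its output. Finally it outputs the center of the last ball. There are fewer than $\rho_0$ calls. By Claim~\ref{clm:halve}, the error is at most $\rho_*$ with probability at least $0.98$.

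It remains to bound the privacy cost. A call with radius $\rho$ has $T=O(dL/\kappa^2)=O(K^{2p}dL^3)$ rounds. By \eqref{eq:sens}, each round costs at most $18(4\ell/n)^2\rho^{-p}$. The radii form a geometric sequence, so the total cost of all calls is
\[
O\Big(\frac{K^{2p}dL^5}{n^2\rho_*^p}\Big)\le\frac{c_0}{2L^2}.
\]
The output is a function of the releases. Fact~\ref{fact:gauss} and Lemma~\ref{lem:wrap} complete the proof. \qed

\section{Applications}\label{sec:apps}

In the lower bounds of this section, we assume that a $(1,\delta)$-DP $\lambda$-estimator exists, with $\lambda\ge1$. We write $R=C\lambda\rho\sqrt{\ln2n}$ for the radius in Theorem~\ref{thm:lattice}. Admissibility gives $\ln2n\le L$.

\subsection{Arbitrary Norms}

We prove the four bounds of Theorem~\ref{thm:every}.

\paragraph{The upper bound $1+d/n^2$.}
This is Theorem~\ref{thm:markov} with $p=K=1$.

\paragraph{The upper bound $1+\vb(X)/n$.}
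Take $T$ as in the definition of $\Gamma(X)$, with $\E\norm{Tg}\le2\Gamma(X)$. On a close pair, $T^{-1}\bar x$ changes by at most $8\ell/n$. By Fact~\ref{fact:gauss}, we may release $\bar x+(CL^2/n)\,Tg$. With probability at least $0.9$, its error is $O(L^2\Gamma(X)/n)$. Now apply Lemma~\ref{lem:wrap} and Fact~\ref{fact:vb}.

\paragraph{The lower bound $\sqrt d/n$.}
Use the basis $v$ from the second item of Fact~\ref{fact:geo}, and let $G=\E\norm{\sum_jg_jv_j}$. Apply Theorem~\ref{thm:lattice} with $k\to\infty$. By the central limit theorem and uniform integrability, $\rho/\sqrt k\to nG/\sqrt d$. The number of integer points in $RB_v$ is $(1+o(1))R^d\vol(B_v)$. Taking $d$th roots, we get
\[
C\lambda\sqrt{\ln2n}\cdot\frac n{\sqrt d}\cdot G\,\vol(B_v)^{1/d}\ge10 .
\]
Thus $\lambda\ge c\sqrt d/(n\sqrt{\ln2n}\,\ln2d)$.

\paragraph{The lower bound $\vb(X)/n^2$.}
Let $\beta=\beta(X)$. Choose $v_1,\dots,v_m$ of norm at most $1$ such that $B=B_v$ has volume at most $(1.1/\beta)^m$.

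For $J\subseteq[m]$, let $P_J$ be the projection onto the coordinates in $J$. The section of $B$ by the remaining coordinates is the body associated with $(v_j)_{j\notin J}$. By the definition of $\beta$, its volume is at least $\beta^{-(m-|J|)}$. The Rogers--Shephard inequality therefore gives $\vol(P_JB)\le2.2^m\beta^{-|J|}$.

Adding a unit segment to a convex body increases its volume by the volume of its projection along that segment. Applying this in each coordinate, we obtain
\[
|RB\cap\Z^m|\le\vol\big(RB+[0,1]^m\big)=\sum_{J\subseteq[m]}R^{|J|}\vol(P_JB)\le2.2^m(1+R/\beta)^m .
\]
Theorem~\ref{thm:lattice} with $k=1$ says that the left-hand side is at least $10^m$. So $R\ge\beta$. Since $\rho\le n^2$, this gives $\lambda\ge c\beta/(n^2\sqrt{\ln2n})$. Fact~\ref{fact:vb} completes the proof. \qed

\subsection{Symmetric Norms}

We prove Theorem~\ref{thm:sym}. Normalize so that $\phi(1)=1$. We use the following standard properties. A symmetric norm is monotone in the absolute values of the coordinates. The function $\phi(s)$ is nondecreasing, and $\phi(s)/s$ is nonincreasing. The $s$th largest absolute value among the coordinates of $x$ is at most $\norm x/\phi(s)$. Finally, averaging over permutations gives $\norm x\ge\phi(d)\norm x_1/d$.

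\begin{proof}[Proof of the lower bound]
If $n^2\ge d$, then $\Psi_X(n)=1$ and there is nothing to prove. Otherwise fix $s\in[n^2,d]$. Apply Theorem~\ref{thm:lattice} to the standard basis, with $k=\lfloor s/n^2\rfloor\ge s/(2n^2)$.

The random sum has at most $s$ nonzero coordinates. Its largest coordinate is at most the maximum load when $kn^2\le d$ balls are thrown into $d$ bins, whose expectation is at most $C\ln2d$. So $\rho\le C\phi(s)\ln2d$.

Let $a=R/\phi(d)$. Every $z$ with $\norm z\le R$ has $\norm z_1\le ad$. The unit cubes centered at such integer points lie in the $\ell_1$ ball of radius $(a+1/2)d$, whose volume is at most $(e(2a+1))^d$. Hence $e(2a+1)\ge10\sqrt k$, which implies $a\ge\sqrt k$. It follows that
\[
\lambda\ge\frac c{\sqrt{\ln2n}\,\ln2d}\cdot\frac{\phi(d)}{\phi(s)}\cdot\frac{\sqrt s}n .\qedhere
\]
\end{proof}

For the upper bound, let $\sigma=\Psi_X(n)/\phi(d)\ge1/d$. Let $w=D\sigma$, where $D=CL^6$ for a sufficiently large $C$.

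\begin{claim}\label{clm:sym}
If $\norm x\le1$, then $\sum_j\min\{1,(x^j/w)^2\}\le3N/D$.
\end{claim}

\begin{proof}
The $s$th largest absolute value among the coordinates is at most $1/\phi(s)$. For $s\ge N$, this is at most $\sigma\sqrt{N/s}$ by the definition of $\Psi_X$. For $s\le N$, it is at most $N/(s\phi(N))\le\sigma N/s$. So the sum is at most
\[
\sum_{s\ge1}\min\Big\{1,\frac{N^2}{D^2s^2}\Big\}+\frac N{D^2}\sum_{N<s\le d}\frac1s\le\frac{2N}D+\frac{N\ln d}{D^2}\le\frac{3N}D .\qedhere
\]
\end{proof}

Let $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$.

\begin{algo}[Smoothed binary search]\label{alg:sym}
\emph{Input:} a dataset $S$.

\emph{Operation:}
\begin{enumerate}
\item Release $\bar x$ with Gaussian noise of standard deviation $O(L\sqrt d)$, using half of the budget. For each $j$, let $[a_j,b_j]$ be the interval of radius $\rho_0=CLd$ around coordinate $j$ of the result.
\item While the intervals are longer than $w$, do the following for all $j$ in parallel. Let $\theta_j$ be the midpoint of $[a_j,b_j]$, and release
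\[
\frac1n\sum_i\mathrm{clip}\Big(\frac{x_i^j-\theta_j}w\Big)+N(0,c/L).
\]
Set $a_j=\theta_j$ if the result is nonnegative, and $b_j=\theta_j$ otherwise.
\item Output $(a_1,\dots,a_d)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of the upper bound]
We check the conditions of Lemma~\ref{lem:wrap} for Algorithm~\ref{alg:sym}.

On a close pair, the average changes by at most $2\sqrt d$ in the standard Euclidean norm, which justifies the first step. There are $O(L)$ rounds, because $w\ge1/d$. A changed point moves by a vector $\Delta$ with $\norm\Delta\le2$. Its vector of clipped values therefore changes by a vector of squared length at most
\[
\sum_j\min\{4,(\Delta^j/w)^2\}\le12N/D,
\]
by Claim~\ref{clm:sym} applied to $\Delta/2$. So each round costs at most $(4\ell/n)^2(12N/D)(L/c)=O(L^3/D)$. The total cost is $O(L^4/D)\le c_0/(2L^2)$, as Fact~\ref{fact:gauss} requires.

Now let $S$ have diameter at most $1$. With probability at least $0.9$, the initial intervals contain the data and all noise values in the second step lie in $[-1/4,1/4]$. Assume this event. Whenever $a_j$ is set to $\theta_j$, the clipped average is at least $-1/4$, so at least $3n/8$ points have $x_i^j\ge a_j-w$. Symmetrically, at least $3n/8$ points have $x_i^j\le b_j+w$ at all times. At the end $b_j-a_j\le w$, and therefore
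\[
|a_j-\bar x^j|\le2w+\frac8{3n}\sum_i|x_i^j-\bar x^j|\qquad\text{for every }j .
\]
By monotonicity and the triangle inequality, the error is at most
\[
2w\phi(d)+\frac8{3n}\sum_i\norm{x_i-\bar x}\le2D\,\Psi_X(n)+\frac83 .
\]
This is $\tilde O(\Psi_X(n))$, since $\Psi_X(n)\ge1$. The formula for $\ell_p$ follows by substituting $\phi(s)=s^{1/p}$.
\end{proof}

\begin{remark}[Both bounds of Theorem~\ref{thm:every} are attained]\label{rem:tight}
For a symmetric norm, $\Psi_X(1)/n^2\le\Psi_X(n)\le\Psi_X(1)$. Comparing Theorems~\ref{thm:every} and~\ref{thm:sym} at $\delta=\Theta(1/d)$ and $n=\Theta(\ln2d)$ shows that $\vb(X)=\tilde\Theta(\Psi_X(1))$. Now let $n^2\le d$.
\begin{itemize}
\item The top-$k$ norm, with $\sqrt d\le k\le d$, has $\phi(s)=\min\{s,k\}$. So $\vb(X)=\tilde\Theta(k)$ and $\Psi_X(n)=\max\{\sqrt d/n,\,k/n^2\}$. This is the lower bound of Theorem~\ref{thm:every}.
\item The norm $\max\{\norm x_\infty,\norm x_1/k\}$, with $1\le k\le d$, has $\phi(s)=\max\{1,s/k\}$. So $\vb(X)=\tilde\Theta(d/\sqrt k)$ and $\Psi_X(n)=\min\{d/(n\sqrt k),\,d/n^2\}$. This is the upper bound.
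\end{itemize}
Thus each bound is attained throughout the range of possible values of $\vb(X)$.
\end{remark}

\subsection{Subspaces of Banach Spaces}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
Subspaces inherit Markov type, so the upper bound follows from Theorem~\ref{thm:markov}. Let $p'\in[1,p]$ be the supremum of the Rademacher types of $Y$. The Maurey--Pisier theorem \cite{MP76} states that for every $d$, the space $Y$ has a subspace that is $2$-isomorphic to $\ell_{p'}^d$. Such an isomorphism changes $\Lambda$ by a factor of at most $2$. Theorem~\ref{thm:sym} then gives the lower bound, because $1/p'\ge1/p$.
\end{proof}

\end{document}
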